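# Optimal Sample Complexity for Recovering One-hidden-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many noiseless Gaussian samples are needed to recover a one-hidden-layer network with $d$ inputs and $k\le d$ hidden nodes whose weight matrix has condition number at most $\kappa$. The answer is
$$dk+d\kappa\sqrt{k/\log k}\quad\text{for ReLU and leaky ReLU},\qquad dk+k\kappa\sqrt{k/\log k}\quad\text{for squared ReLU},$$
and $dk$ for every higher integer power of ReLU. Below this order, no estimator reaches a certain inverse-polynomial precision, and the empirical Hessian at the ground truth can be singular. Above it, the Hessian is positive definite and the ground truth is the only network of width $k$ that fits the data. This gives the best possible form of the $d\cdot\mathrm{poly}(k,\lambda)$ sample bounds of Zhong, Song, Jain, Bartlett and Dhillon. We also find, for each individual network, the exact limiting number of samples per dimension. The upper bounds are information-theoretic.

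## 1 Introduction

Zhong, Song, Jain, Bartlett and Dhillon [ZSJ+17] asked how many samples suffice to recover a one-hidden-layer neural network (1NN) from noiseless labels of Gaussian inputs. They measure the conditioning of the weight matrix by $\lambda=\prod_{i=1}^k(\sigma_i/\sigma_k)$, where $\sigma_1\ge\dots\ge\sigma_k$ are its singular values. Up to logarithms and activation-dependent factors, they show that $d\cdot\mathrm{poly}(k,\lambda)$ samples make the empirical Hessian positive definite near the ground truth. For smooth homogeneous activations, such as squared ReLU, they recover the weights to precision $\epsilon$ at the cost of a further factor $\log(1/\epsilon)$.

A network has only $dk$ real parameters, while $\lambda$ can be exponential in $k$. It is not obvious which part of this gap is necessary. Poor conditioning slows gradient descent and amplifies errors in estimated moments, but an estimator that sees exact labels need not use either method.

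We close the gap for all three homogeneous activations treated in [ZSJ+17]. Our contributions are the following.

1. We construct networks that no estimator can recover from fewer samples than the orders stated in the abstract (Theorem 4.1). These networks have $\lambda\le\kappa$, and their output weights are all one.
2. We prove a matching upper bound for every network with condition number at most $\kappa$ (Theorem 5.1). No logarithm is lost. Thus the cost of conditioning is multiplied by the input dimension for ReLU, is independent of the dimension for squared ReLU, and vanishes for higher powers.
3. For a fixed Gram matrix of weights and $d\to\infty$, we show that a positive definite Hessian and global uniqueness appear at the same explicit value of $n/d$ (Theorem 6.1).

## 2 Related Work

### 2.1 Recovery Algorithms

Following [ZSJ+17], local convergence for ReLU networks was studied for gradient descent [ZYWG19] and alternating minimization [JH18]. Bakshi, Jayaram and Woodruff [BJW19] recover the weights exactly in polynomial time when the output layer has rank $k$. Awasthi, Tang and Vijayaraghavan [ATV21] allow biases. These papers aim at computational efficiency and do not determine the optimal joint dependence on dimension, width and conditioning.

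### 2.2 Lower Bounds

The closest lower bound we know is Lemma 16 of [BJW19], which shows that the sample size must grow at least linearly with the condition number. The principle that poor conditioning can hide weights from exact samples is therefore not new. We find the factor that multiplies the condition number, show how it changes with the activation, and prove that no worse example exists.

### 2.3 Identifiability from Finite Samples

For analytic models with $P$ parameters, $2P+1$ generic samples determine the function, whatever the conditioning [Son02]; see [GT26] for tanh networks. In contrast, no finite set of inputs identifies all ReLU networks, although a suitable set can be designed for a given irreducible network [XX25]. Random inputs give approximate identification in $L^2$ [SSD+26], and local identifiability from a given sample can be tested by rank conditions [BMB22]. We study exact, global identification from random inputs.

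Our proofs borrow three ideas. Lemma D.4 is a version of the dimension count in [Son02, BCE06]. Condition (A1) in Appendix D is the strict form of Edmonds' condition for packing bases of a matroid [Edm65]. The first step in the proof of Lemma 4.2 follows Yomdin's method of bounding the image of a polynomial map through a low-dimensional section [Yom83].

**Roadmap.** Section 3 sets up the problem. Sections 4 and 5 state the lower and upper bounds and explain their mechanisms. Section 6 gives the threshold for individual networks. All proofs are in the appendices.

## 3 Problem Formulation

Let $2\le k\le d$. We observe a set $S=\{(x_j,y_j)\}_{j\in[n]}$ of independent samples with
$$x_j\sim\mathcal N(0,I_d),\qquad y_j=\sum_{i=1}^k v_i^*\,\phi(w_i^{*\top}x_j),$$
where $W^*=[w_1^*\cdots w_k^*]$ has rank $k$. The activation is $\phi(z)=\chi(z)z^q$, with $\chi(z)=1$ for $z>0$ and $\chi(z)=\alpha$ for $z\le0$. We allow two cases:

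- $q=1$ and $0\le\alpha<1$ (ReLU and leaky ReLU);
- an integer $q\ge2$ and $\alpha=0$ (powers of ReLU).

By homogeneity we take $v^*\in\{\pm1\}^k$. Write $\kappa(W)=\sigma_1/\sigma_k$ and $\lambda(W)=\prod_i(\sigma_i/\sigma_k)$, so that $\kappa(W)\le\lambda(W)$.

**Definition 3.1.** An *interpolant* is a pair $(W,v)\in\mathbb R^{d\times k}\times\{\pm1\}^k$ that fits all labels in $S$. There is no restriction on the rank of $W$. We say that $S$ *identifies* the network if every interpolant equals $(W^*,v^*)$ up to a permutation of the nodes.

By *the Hessian* we mean $\nabla^2\widehat f_S(W^*)$, where
$$\widehat f_S(W)=\frac1{2n}\sum_{j=1}^n\Big(\sum_{i=1}^k v_i^*\phi(w_i^\top x_j)-y_j\Big)^2 .$$
It exists almost surely, since no $w_i^{*\top}x_j$ vanishes.

**Definition 3.2.** For $\kappa\ge1$, let
$$n^*=\begin{cases}dk+d\kappa\sqrt{k/\log k},&q=1,\\ dk+k\kappa\sqrt{k/\log k},&q=2,\\ dk,&q\ge3.\end{cases}$$

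## 4 Lower Bound for All Estimators

**Theorem 4.1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2$, $1\le n\le cn^*$ and $0<\epsilon\le(d\kappa)^{-Cq}$, and set $v^*=\mathbf 1$. For every estimator $\widehat W$, possibly randomized, there is a $W^*$ with $\kappa(W^*)\le\lambda(W^*)\le\kappa$ such that
$$\Pr\Big[\min_\Pi\|\widehat W\Pi-W^*\|_F\le\epsilon\|W^*\|_F\Big]\le\frac1{10},$$
where $\Pi$ ranges over permutation matrices. There is also a $W^*$ in this class whose Hessian is singular with probability at least $9/10$.

The construction places all $k$ weight vectors in one cluster of angular radius about $\sqrt k/\kappa$. A sample gives different signs to two of them with probability $O(\sqrt{k\log k}/\kappa)$. Every other sample depends only on $\sum_i w_i^*$ when $q=1$, and only on $\sum_i w_i^*w_i^{*\top}$ when $q=2$. The rare samples must therefore supply $d(k-1)$ numbers in the first case and $k(k-1)/2$ in the second.

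A parameter count alone does not rule out approximate recovery, because one exact label can carry arbitrarily many bits. The next lemma makes the count quantitative.

**Lemma 4.2 (Polynomial measurements).** Let $F:\mathbb R^D\to\mathbb R^M$ be a polynomial map of degree at most $q$, with $M\le7D/8$. Let $\theta$ be uniform on the unit ball. For every Borel map $g$ and every $0<\delta\le1/2$,
$$\Pr\big[\|g(F(\theta))-\theta\|\le\delta\big]\le128\,D\,\delta^{1/(8q)}.$$

**Remark 4.3.** For fixed $q$ and $\epsilon=(d\kappa)^{-Cq}$, the factor $\log(1/\epsilon)$ in [ZSJ+17] is $O(\log(d\kappa))$. So Theorem 4.1 limits the possible improvements of both their recovery guarantee and their Hessian guarantee.

The proofs are in Appendix C.

## 5 Uniqueness of the Global Optimum

**Theorem 5.1 (Upper bound).** There is an absolute constant $C$ with the following property. Suppose $\kappa(W^*)\le\kappa$, $t\ge1$ and $n\ge Ctn^*$. With probability at least $1-e^{-tk}$, the set $S$ identifies the network and the Hessian is positive definite.

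Hence minimizing the squared loss over $(W,v)$ recovers the network exactly, without knowledge of $\kappa$. Together, Theorems 4.1 and 5.1 show that the optimal sample size is $\Theta(n^*)$, both for the class $\kappa(W^*)\le\kappa$ and for the smaller class $\lambda(W^*)\le\kappa$.

The proof compares the polynomial pieces of an interpolant and of the ground truth at each sample. A dimension count bounds the number of samples at which different pieces take the same value. Each agreement of pieces in turn lowers the dimension available to the interpolant. This reduces uniqueness to conditions on activation patterns, which we verify with an inequality of Littlewood–Offord type.

**Lemma 5.2 (Signs of correlated Gaussians).** Let $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, where $I\preceq\Sigma\preceq\kappa^2I$. For nonzero reals $a_1,\dots,a_m$ and any real $b$,
$$\Pr\Big[\sum_{i=1}^m a_i\mathbf 1_{\xi_i>0}\ne b\Big]\gtrsim\min\Big\{1,\frac{\sqrt{m\log(16m)}}{\kappa}\Big\}.$$

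A single cluster attains this order, which is why the two theorems match. The proofs are in Appendix D.

## 6 Sharp Threshold for Each Network

Apply $\phi'$ entrywise and define
$$\Gamma(W^*)=\max_{L\subsetneq\mathbb R^k}\ \frac{\operatorname{codim}L}{\Pr[\phi'(W^{*\top}x)\notin L]},$$
where $L$ ranges over proper linear subspaces. The ratio takes finitely many values, and $\Gamma$ depends only on $W^{*\top}W^*$.

**Theorem 6.1 (Sharp threshold).** Fix $k$, $v^*$ and the Gram matrix $W^{*\top}W^*\succ0$. Let $d\to\infty$ with $n/d\to\tau>0$. The following hold with probability tending to one.

1. If $\tau>\Gamma(W^*)$, then $S$ identifies the network and the Hessian is positive definite.
2. If $\tau<\Gamma(W^*)$, then the Hessian is singular and a continuum of interpolants passes through the ground truth.

**Remark 6.2.** For two ReLU nodes at angle $\theta$, listing the subspaces of $\mathbb R^2$ gives $\Gamma=\max\{\pi/\theta,\ 4\pi/(\pi+\theta)\}$. For $q\ge2$ we always have $k\le\Gamma\le2k$. The lower bound comes from $L=\{0\}$. For the upper bound, a proper subspace omits some $e_i$, and then almost surely omits $\phi'(W^{*\top}x)$ whenever $w_i^{*\top}x>0$.

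The proof is in Appendix E.

## 7 Conclusion

We have determined the sample complexity of noiseless recovery for ReLU, leaky ReLU and integer powers of ReLU. The product $\lambda$ can always be replaced by the ordinary condition number, and the dependence on the latter is linear for $q\le2$ and absent for $q\ge3$. We do not give a polynomial-time algorithm that attains $n^*$. Whether one exists remains open.

## A Notation

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. Node $i$ is *active* at $x$ if $w_i^{*\top}x>0$. We write $s^*(x)=\chi(W^{*\top}x)\in\{\alpha,1\}^k$ for the activation pattern, and $s_j^*=s^*(x_j)$. The columns of $W^*(W^{*\top}W^*)^{-1}$ are denoted $h_1,\dots,h_k$. They satisfy $w_l^{*\top}h_i=\mathbf 1_{i=l}$ and $\|h_i\|\le1/\sigma_k$. Finally,
$$N=k+\kappa\sqrt{k/\log k}.$$
Note that $N\ge\kappa$, that $n^*=dN$ for $q=1$, and that $n^*\ge kN$ for $q\le2$.

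## B Preliminaries

Besides Sard's theorem and the area formula, we use the following facts.

**Fact B.1** [BCR98]. Polynomial maps do not increase the dimension of semialgebraic sets. If a semialgebraic set projects into one of dimension at most $D$, with fibers of dimension at most $e$, then its dimension is at most $D+e$. A semialgebraic subset of $\mathbb R^m$ of dimension below $m$ has measure zero.

**Fact B.2** (Bézout; [Mil64]). A system of $m$ polynomial equations of degree at most $q$ in $m$ unknowns has at most $q^m$ nondegenerate real solutions. A common zero set in $\mathbb R^D$ of polynomials of degree at most $q$ has at most $q(2q-1)^{D-1}\le(2q)^D$ connected components.

**Fact B.3** [BG73]. Let $E$ be a measurable subset of a convex body $K\subset\mathbb R^D$, of relative volume $\beta>0$. Every polynomial $p$ of degree at most $\ell$ satisfies $\sup_K|p|\le(4D/\beta)^\ell\sup_E|p|$.

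**Fact B.4** [BEHW89]. Consider the sets given by a fixed Boolean combination of a bounded number of halfspaces in $\mathbb R^m$. They have VC dimension $O(m)$. For any distribution, $O(m+u)$ independent points meet every such set of probability at least $1/4$, except with probability $e^{-u}$.

**Fact B.5** (Chernoff). A binomial variable of mean $\mu$ exceeds $\mu/2$, except with probability $e^{-\mu/8}$.

## C Lower Bound

### C.1 Proof of Theorem 4.1

**The cluster.** Put $\kappa_0=\kappa/2$. Let $W^0$ have top $k\times k$ block $I_k+\frac{\kappa_0-1}{k}\mathbf 1\mathbf 1^\top$ and zeros below. Its singular values are $\kappa_0,1,\dots,1$. Its columns have norm at least one and mutual distance $\sqrt2$.

Put $r_0=1/(100nk\sqrt d)$. By Weyl's inequality, every $W$ with $\|W-W^0\|_F\le r_0$ satisfies
$$\lambda(W)\le\kappa_0\Big(\frac{1+r_0}{1-r_0}\Big)^k\le\kappa,\qquad\|W\|_F\le\sqrt k\,\kappa .$$
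A uniform unit vector $u\in\mathbb R^d$ has $\Pr[|u_1|\le r_0]\le r_0\sqrt d$. So with probability at least $0.99$,
$$|w_i^{0\top}x_j|>r_0\|x_j\|\quad\text{for all }i,j.\tag{1}$$
Under (1), all these matrices $W$ have the same activation patterns on the inputs as $W^0$.

Call $x$ *split* if the numbers $w_i^{0\top}x$ do not all have the same sign. They are distributed as $z_i+\gamma g$, with independent standard Gaussians $z_i,g$ and $\gamma^2=(\kappa_0^2-1)/k$. For $\kappa\ge4$, conditioning on $z$ gives
$$\Pr[x\text{ is split}]\le\frac{\mathbb E[\max_i z_i-\min_i z_i]}{\gamma\sqrt{2\pi}}\lesssim\frac{\sqrt{k\log k}}{\kappa}.\tag{2}$$
For $\kappa<4$ the final bound is trivial.

**The prior.** Let $W^*=W^0+r_0\theta$, where $\theta$ is uniform on the Frobenius unit ball of a $D$-dimensional space of matrices. Since $n\le cn^*$, one of the following cases applies. We take $c$ small.

(I) *$n\le2cdk$.* Use all of $\mathbb R^{d\times k}$, so $D=dk$. Let $F(\theta)$ list all the labels.

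(II) *$q=1$ and $n\le2cd\kappa\sqrt{k/\log k}$.* Again use $\mathbb R^{d\times k}$. Let $F(\theta)$ list the $d\le D/2$ entries of $\sum_i w_i^*$ and the labels of the split samples.

(III) *$q=2$ and $n\le2ck\kappa\sqrt{k/\log k}$.* Use the matrices supported on the top block, so $D=k^2$. Let $F(\theta)$ list the $k(k+1)/2\le3D/4$ free entries of $W^*W^{*\top}$ and the labels of the split samples.

In cases (II) and (III), inequality (2) and Markov's inequality show that at most $D/8$ samples are split, with probability at least $0.99$. This event and (1) do not depend on $\theta$. Fix inputs for which they hold.

Then $F$ is a polynomial map of degree at most $q$ with at most $7D/8$ components. Moreover, every label is a known linear function of $F(\theta)$. Indeed, an unsplit label in case (II) is $1$ or $\alpha$ times $x_j^\top\sum_i w_i^*$, and in case (III) it is $0$ or $x_j^\top W^*W^{*\top}x_j$.

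**Estimation.** Put $\delta=\epsilon\sqrt k\kappa/r_0$. Since $n\le n^*\le(d\kappa)^{O(1)}$, we have $\delta\le\epsilon(d\kappa)^{O(1)}\le1/2$ when $C$ is large.

Suppose $\widehat W$ succeeds with permutation $\Pi$. Each column of $\widehat W\Pi$ is then within $2r_0<\sqrt2/2$ of the corresponding column of $W^0$, so $\Pi$ can be read off from $\widehat W$. After fixing the estimator's randomness, we obtain a function of $F(\theta)$ that is within $\delta$ of $\theta$ whenever $\widehat W$ succeeds. By Lemma 4.2, the success probability averaged over the prior is at most
$$0.02+128\,d^2\,\delta^{1/(8q)}\le0.1$$
for large $C$. Some $W^*$ in the support of the prior therefore satisfies the claim.

**The Hessian.** Take $W^*=W^0$. The Hessian is $J^\top J/n$, where $J$ is the Jacobian of the labels with respect to $W$. For the inputs fixed above, $J$ vanishes on the kernel of the derivative of $F$ at $0$. This kernel has dimension at least $D/8>0$. ∎

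### C.2 Proof of Lemma 4.2

Let $\mathbb B$ be the unit ball. Let $E\subseteq\mathbb B$ be the set on which $g$ succeeds, and let $\beta>0$ be its relative volume. Let $r\le M$ be the maximal rank of the derivative of $F$. If $r=0$, then $F$ is constant and $\beta\le\delta^D$.

Otherwise choose $r$ components $H=(H_1,\dots,H_r)$ of $F$ whose derivative $H'$ has rank $r$ somewhere. For $I\subseteq[D]$ of size $r$, let $J_I$ be the minor of $H'$ on the columns $I$. Put
$$J^*=\max_I\max_{\mathbb B}|J_I|>0 .$$

**Step 1: $\operatorname{vol}H(\mathbb B)\le(4q)^DJ^*$.** Define $\Psi(\theta,\mu)=\theta-H'(\theta)^\top\mu$ on $\mathbb R^D\times\mathbb R^r$. Let $o$ be a regular value of $\Psi$, so that $\Psi^{-1}(o)$ is an $r$-dimensional manifold. Let $Z$ be its part with $\|\theta\|\le R:=1+2\|o\|$.

If $y\in H(\mathbb B)$ is a regular value of $H$, a point of $H^{-1}(y)$ nearest to $o$ has norm at most $R$. By Lagrange multipliers, it lifts to a point of $Z$. Sard's theorem and the area formula now give
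$$\operatorname{vol}H(\mathbb B)\le\int_Z|dH_1\wedge\dots\wedge dH_r|\le\sum_I\max_{R\mathbb B}|J_I|\int_Z|d\theta_I| .$$

For almost every value of $\theta_I$, the points of $Z$ above it are nondegenerate solutions of $\Psi=o$. This is a system of $D$ equations of degree at most $q$ in the remaining $D$ unknowns. By Fact B.2, $\int_Z|d\theta_I|\le q^D(2R)^r$. There are at most $2^D$ sets $I$, and the claim follows on letting $o\to0$ through regular values.

**Step 2: an upper bound on the Jacobian integral.** Fix $I$ attaining $J^*$. The map $G(\theta)=(H(\theta),\theta_{I^c})$ has Jacobian determinant $\pm J_I$. By Fact B.2, almost every value has at most $q^D$ preimages, so
$$\int_E|J_I|\le q^D\operatorname{vol}G(E).$$

Let $y$ be a regular value of $H$. Along the manifold $H^{-1}(y)$, the derivatives of $F$ and $H$ have the same row space, by maximality of $r$. Hence $F$ is constant on each of its at most $(2q)^D$ components. It follows that $E\cap H^{-1}(y)$ is covered by $(2q)^D$ balls of radius $\delta$. Fubini's theorem and Step 1 give
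$$\int_E|J_I|\le q^D(2q)^D(2\delta)^{D-r}(4q)^DJ^*\le(8q^3)^D(2\delta)^{D/8}J^* .\tag{3}$$

**Step 3: a lower bound on the same integral.** The degree of $J_I$ is at most $(q-1)D$. Apply Fact B.3 to the part of $E$ where $|J_I|$ is at most its median on $E$. This shows that the median is at least $(\beta/8D)^{(q-1)D}J^*$. Since $\operatorname{vol}\mathbb B\ge D^{-D}$,
$$\int_E|J_I|\ge\frac\beta2\,D^{-D}\Big(\frac\beta{8D}\Big)^{(q-1)D}J^*\ge\Big(\frac\beta{8D}\Big)^{qD}J^* .$$
Comparing with (3) gives $\beta\le8D(16q^3)^{1/q}\delta^{1/(8q)}\le128D\delta^{1/(8q)}$. ∎

## D Uniqueness

### D.1 Proof of Theorem 5.1

We introduce conditions on the inputs. For $q=1$ they are:

- **(A1)** For every proper subspace $L\subset\mathbb R^k$, more than $d\operatorname{codim}L$ samples have $s_j^*\notin L$.
- **(B1)** Every node is active at some sample and inactive at another. There is no pair $(a,w)$, where $a\in\mathbb R^k$ has at least two nonzero entries and $w\in\operatorname{col}W^*$, such that $a^\top s_j^*=\chi(w^\top x_j)$ for all $j$.

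For $q\ge2$, consider directed graphs on $[k]$ without loops. An input *cuts* such a graph if some arc $l\to i$ has $l$ active and $i$ inactive. The conditions are:

- **(A2)** For every nonempty $I\subseteq[k]$, more than $d|I|+k^2$ samples activate some node in $I$.
- **(B2)** Every graph with exactly $m\ge2$ non-isolated vertices is cut by more than $m^2$ samples.

**Lemma D.1.** Outside an event of probability zero, $S$ identifies the network in each of these cases: $q=1$ and (A1), (B1) hold; $q=2$ and (A2), (B2) hold; $q\ge3$ and (A2) holds.

**Lemma D.2.** Let $\kappa(W^*)\le\kappa$ and $t\ge1$. If $n\ge Ctn^*$, the applicable condition (A1) or (A2) fails with probability at most $e^{-tk}/2$. If $q\le2$ and $n\ge CtkN$, the same is true of (B1) or (B2).

**Lemma D.3.** Almost surely, if the Hessian is singular, then a manifold of interpolants of positive dimension passes through $(W^*,v^*)$.

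Lemmas D.1 and D.2 give identification with probability at least $1-e^{-tk}$. There are then finitely many interpolants, so the Hessian is nonsingular by Lemma D.3. It is positive semidefinite because $W^*$ is a minimizer. ∎

### D.2 From Activation Patterns to Uniqueness

The *piece* of $(W,v)$ at $x_j$ is the polynomial
$$z\mapsto\sum_l v_l\,\chi(w_l^\top x_j)\,(w_l^\top z)^q .$$
Sample $j$ is *accidental* for an interpolant if this polynomial differs from the piece of $(W^*,v^*)$ at $x_j$.

**Lemma D.4.** Let $\Theta$ be a fixed semialgebraic set of parameters of dimension at most $D$. Almost surely, every interpolant in $\Theta$ has at most $D$ accidental samples.

*Proof.* Fix $D+1$ sample indices, and fix patterns for both networks at each of them. The difference of the pieces at index $j$ is then a polynomial $Q_{j,\theta}$ whose coefficients depend polynomially on $\theta\in\Theta$.

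Consider the tuples $(\theta,(x_j)_j)$ with $Q_{j,\theta}\not\equiv0$ and $Q_{j,\theta}(x_j)=0$ for each chosen $j$. By Fact B.1, they form a set of dimension at most $D+(d-1)(D+1)<d(D+1)$. Its projection to the inputs has measure zero. There are finitely many choices of indices and patterns. ∎

Below, the set $\Theta$ depends on the interpolant, but it always belongs to a finite collection that does not depend on the inputs. We discard the null events for the whole collection in advance.

**Proof of Lemma D.1 for $q=1$.** Let $(W,v)$ be an interpolant. Put $U=W\operatorname{diag}(v)$, $U^*=W^*\operatorname{diag}(v^*)$ and $s_j=\chi(W^\top x_j)$. Sample $j$ is non-accidental exactly when $Us_j=U^*s_j^*$.

Let $\mathcal R\subseteq\{\alpha,1\}^{2k}$ be the set of pairs $(s_j,s_j^*)$ at non-accidental samples. Let $L$ be the span of their second entries. Since $U^*$ is injective, their first entries span a space of dimension at least $\dim L$. Hence
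$$\Theta_{\mathcal R}=\{(W',v'):W'\operatorname{diag}(v')s=U^*s^*\text{ for all }(s,s^*)\in\mathcal R\}$$
has dimension at most $d\operatorname{codim}L$. By Lemma D.4, at most this many samples are accidental. Every sample with $s_j^*\notin L$ is accidental, so (A1) forces $L=\mathbb R^k$. The same bound then shows that no sample is accidental.

It follows that $U$ has rank $k$ and the same column space as $U^*$. Thus $U^*=UA$ for an invertible $A$, and $s_j=As_j^*$ for all $j$. By (B1), each row $l$ of $A$ has exactly one nonzero entry $A_{li}$.

A sample at which $i$ is active gives $A_{li}\in\{1,\alpha\}$. If $A_{li}=\alpha$, then $0<\alpha<1$, and a sample at which $i$ is inactive gives $\alpha^2\in\{1,\alpha\}$, which is impossible. So $A$ is a permutation matrix and $v_lw_l=v_i^*w_i^*$. Both $w_l$ and $w_i^*$ have positive inner product with a common input, so $w_l=w_i^*$ and $v_l=v_i^*$. ∎

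**Proof of Lemma D.1 for $q\ge2$.** Let $T_j^*$ and $T_j$ be the sets of active nodes of the ground truth and the interpolant at $x_j$. At a non-accidental sample,
$$\sum_{i\in T_j^*}v_i^*(w_i^{*\top}z)^q=\sum_{l\in T_j}v_l(w_l^\top z)^q\quad\text{for all }z.\tag{4}$$
Taking gradients at the dual vectors $h_i$ gives
$$\operatorname{span}\{w_i^*:i\in T_j^*\}\subseteq\operatorname{span}\{w_l:l\in T_j\}.\tag{5}$$

*The column spaces agree.* Let $I$ be the set of nodes that are inactive at every non-accidental sample. By (5), $\operatorname{col}W$ contains $w_i^*$ for all $i\notin I$. So $W=[W^*_{I^c}\ \ Y]A'$ for some $Y\in\mathbb R^{d\times|I|}$ and $A'\in\mathbb R^{k\times k}$. Such matrices form a set of dimension at most $d|I|+k^2$.

Every sample activating a node of $I$ is accidental, so Lemma D.4 and (A2) give $I=\emptyset$. Thus each node is active at some non-accidental sample, and $W=W^*A$ with $A$ invertible.

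*The graph of $A$.* Permute the nodes of the interpolant so that all $A_{ll}\ne0$. Let $G$ have an arc $l\to i$ whenever $i\ne l$ and $A_{il}\ne0$.

Since $W$ has rank $k$, inclusion (5) also holds in reverse. At a non-accidental sample we therefore have $|T_j|=|T_j^*|$, and for $l\in T_j$ column $l$ of $A$ is supported in $T_j^*$. As $A_{ll}\ne0$, we obtain $T_j=T_j^*$. In particular, no non-accidental sample cuts $G$.

Suppose $l$ is isolated in $G$, so $w_l=A_{ll}w_l^*$. Take a non-accidental sample with $l\in T_j^*=T_j$. It shows that $A_{ll}>0$, and (4) at $z=h_l$ gives $v_l^*=v_lA_{ll}^q$. Hence $w_l=w_l^*$ and $v_l=v_l^*$. It remains to show that $G$ has no arcs.

*The case $q=2$.* If $G$ has $m\ge2$ non-isolated vertices, then $A$ agrees with the identity outside an $m\times m$ block. By Lemma D.4, at most $m^2$ samples are accidental. So at most $m^2$ samples cut $G$, contradicting (B2).

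*The case $q\ge3$.* Differentiate (4) in the directions $h_i$ and $h_{i'}$, where $i\ne i'$. This gives
$$0=\sum_{l\in T_j}v_lA_{il}A_{i'l}(w_l^\top z)^{q-2}.$$
Positive powers of independent linear forms are independent, so $A_{il}A_{i'l}=0$ for all $l\in T_j$. Every $l$ lies in some such $T_j$. Hence $A$ is diagonal. ∎

### D.3 Proof of Lemma 5.2

Write $\xi=\eta+z$, with independent $\eta\sim\mathcal N(0,\Sigma-I/2)$ and $z\sim\mathcal N(0,I/2)$. Given $\eta$, the bits $\mathbf 1_{\xi_i>0}$ are independent. Bit $i$ *flips*, meaning that it differs from $\mathbf 1_{\eta_i>0}$, with a probability $\pi_i$ satisfying $ce^{-2\eta_i^2}\le\pi_i\le1/2$.

**Step 1: conditioning on $\eta$.** There is a set $Q\subseteq[m]$ with
$$\tfrac14\min\Big\{1,\sum_i\pi_i\Big\}\le\sum_{i\in Q}\pi_i\le\tfrac12 .$$
If the total is at most $1/2$, take all indices. Otherwise take one index with $\pi_i\ge1/4$ or, if there is none, add indices until the sum reaches $1/4$.

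Condition also on the bits outside $Q$. With probability at least $1/2$, no bit in $Q$ flips. With probability at least $\frac12\sum_Q\pi_i$, exactly one flips. A single flip changes the weighted sum, so on at least one of these two events the sum always differs from $b$. Therefore
$$\Pr\Big[\sum_i a_i\mathbf 1_{\xi_i>0}\ne b\Big]\ge\tfrac18\,\mathbb E\min\Big\{1,\sum_i\pi_i\Big\}.\tag{6}$$

**Step 2: choosing a scale.** Let $r_i$ be the standard deviation of $\eta_i$, and put $R_j=2^j\kappa/\sqrt m$. Partition the indices into
$$I_0=\{i:r_i\le R_0\},\qquad I_j=\{i:R_{j-1}<r_i\le R_j\}\quad(j\ge1).$$
Since $\sum_{j\ge0}2^{-j/2}<4$, we can fix $j$ with $|I_j|\ge2^{-j/2}m/4$. Put $K=16m\cdot4^{-j}$.

We claim that $K\ge4$, and that each $i\in I_j$ has absolute correlation above $1/2$ with at most $K$ members of $I_j$, itself included. This is clear for $j=0$. For $j\ge1$, the correlation matrix $\Omega$ of $(\eta_i)_{i\in I_j}$ satisfies
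$$1\le\|\Omega\|\le\kappa^2/R_{j-1}^2=K/4 .$$
The claim follows from $\sum_l\Omega_{il}^2=(\Omega^2)_{ii}\le\|\Omega\|$.

**Step 3: a second moment bound.** Put $u=\sqrt{(\log K)/2}$ and $p=\min\{1,u/R_j\}$. Let $Y$ count the indices $i\in I_j$ with $|\eta_i|\le pr_i$. Each counted index has $|\eta_i|\le u$, and so $\pi_i\ge c/K$. The mean $\mu=\mathbb EY$ satisfies $\mu\gtrsim|I_j|p$.

Two standard Gaussians with absolute correlation at most $1/2$ have joint density at most $1/(\pi\sqrt3)$. Since $p\le1$, the probability that both lie in $[-p,p]$ is at most four times the product of the marginal probabilities. With Step 2, this gives $\mathbb EY^2\le K\mu+4\mu^2$. By Cauchy–Schwarz,
$$\mathbb E\min\Big\{1,\sum_i\pi_i\Big\}\gtrsim\mathbb E\frac{Y}{Y+K}\ge\frac{\mu^2}{\mathbb E[Y(Y+K)]}\gtrsim\min\{1,\mu/K\}.$$
Finally,
$$\mu/K\gtrsim2^{3j/2}p\ge\min\{1,\,2^{j/2}u\sqrt m/\kappa\},$$
and $\log(16m)=\log K+j\log4\le(1+j)\log K\le2^{j+1}u^2$. Substituting into (6) proves the lemma. ∎

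### D.4 Proof of Lemma D.2

The conditions are invariant under scaling $W^*$, so assume $\sigma_k=1$. Any $m$ columns of $W^*$ have singular values in $[1,\kappa]$, and $m/\log(16m)\le k/\log k$ for $m\le k$. Thus Lemma 5.2 gives
$$\Pr[a^\top s^*(x)\ne0]\gtrsim m/N\quad\text{whenever }a\text{ has exactly }m\ge1\text{ nonzero entries}.\tag{7}$$

**Condition (A1).** For a fixed support of size $m$, the event in (7) is determined by the span of the points of $\{\alpha,1\}^m$ orthogonal to $a$. This span has a basis of at most $m-1$ such points. So the number of events with support size $m$ is at most
$$k^m(2^m+1)^{m-1}\le k^m2^{m^2}\le e^{2km}.$$
When $n\ge CtdN$, each event has expected count at least $cCtdm$. By Fact B.5 and a union bound, each count exceeds $dm$, except with probability
$$\sum_{m\ge1}e^{2km-cCtdm/8}\le e^{-tk}/2 .$$
Given a proper subspace $L$, a generic vector $a\in L^\perp$ has support size $m\ge\operatorname{codim}L$. Since $a^\top s_j^*\ne0$ implies $s_j^*\notin L$, condition (A1) follows.

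**Condition (A2).** Each node is active with probability $1/2$. When $n\ge Ctdk$, Fact B.5 shows that every node is active at more than $2dk\ge d|I|+k^2$ samples, with the required probability.

**Condition (B2).** Let $G$ have $m$ non-isolated vertices. A generic combination $a$ of the vectors $e_l-e_i$, over the arcs $l\to i$, is supported on exactly these vertices. If $a^\top s^*(x)\ne0$, then almost surely $x$ or $-x$ cuts $G$. By (7) and symmetry, $G$ is cut with probability $\gtrsim m/N$.

When $n\ge CtkN$, the expected number of cuts is at least $cCtkm$. There are at most $k^m2^{m^2}\le e^{2km}$ such graphs. The same union bound shows that each is cut more than $m^2$ times.

**Condition (B1).** The first requirement fails with probability at most $k2^{1-n}$. For the second, write $\xi=W^{*\top}x$ and define the slabs $\mathcal S_i=\{x:|\xi_i|\le1/4\}$. For a pair $(a,w)$ as in (B1), let
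$$E_{a,w}=\{x:a^\top s^*(x)\ne\chi(w^\top x)\}.$$
We claim that $\Pr[E_{a,w}\mid\mathcal S_i]\ge1/4$ for some $i$.

Write $w=W^*b$, and choose $i\ne l$ in the support of $a$ with $|b_i|\le|b_l|$. Draw $x$ conditioned on $\mathcal S_i$, and put $x'=x-2\xi_ih_i$. We make three observations.

(I) Passing from $x$ to $x'$ negates $\xi_i$ and fixes the other coordinates of $\xi$. So $a^\top s^*(x)\ne a^\top s^*(x')$ almost surely.

(II) We have $\chi(w^\top x)=\chi(w^\top x')$ with probability at least $3/4$. Indeed, $|w^\top x-w^\top x'|\le|b_i|/2$, which settles the case $b_i=0$. Otherwise, given $\xi_i$, the variable $w^\top x$ is Gaussian with standard deviation $\operatorname{dist}(w,\mathbb Rw_i^*)\ge|b_l|\ge|b_i|$. It lies in a prescribed interval of length $|b_i|/2$ with probability at most $1/(2\sqrt{2\pi})<1/4$.

(III) The laws of $x$ and $x'$ are within total variation distance $1/4$. The component along $w_i^*$ is negated, which preserves its law. Given this component, the orthogonal component is a standard Gaussian shifted by a vector of norm at most $1/2$.

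By (I) and (II), one of $x,x'$ lies in $E_{a,w}$ with probability at least $3/4$. By (III), $2\Pr[E_{a,w}\mid\mathcal S_i]+1/4\ge3/4$, which proves the claim.

Each $E_{a,w}$ is a fixed Boolean combination of five halfspaces in the variables $(s^*(x),\xi)\in\mathbb R^{2k}$. Each slab has probability $\gtrsim1/\kappa$, and $n\ge Ctk\kappa$. By Facts B.5 and B.4, except with probability $e^{-3tk}$, the samples in $\mathcal S_i$ meet every such set of conditional probability at least $1/4$. A union bound over $i$ shows that the samples meet every $E_{a,w}$, with the required probability. ∎

### D.5 Proof of Lemma D.3

Fix patterns $s_1,\dots,s_n\in\{\alpha,1\}^k$, and consider the polynomial map
$$\Phi(W,X)=\Big(\sum_i v_i^*s_{ji}(w_i^\top x_j)^q\Big)_{j\in[n]},\qquad X=[x_1\cdots x_n].$$
Let $r$ be the maximal rank of $\partial_W\Phi$ over all $(W,X)$. This rank is attained on an open set, and hence at some $W$ of rank $k$.

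The rank is invariant under $(W,X)\mapsto(gW,g^{-\top}X)$ for invertible $g$. It is therefore attained at $(W^*,X)$ for some $X$. A nonzero polynomial minor vanishes only on a null set, so it is attained at $(W^*,X)$ for almost every $X$. There are finitely many choices of patterns, so almost surely this holds for the actual ones.

Near $W^*$ we have $\widehat f_S(W)=\frac1{2n}\|\Phi(W,X)-\Phi(W^*,X)\|^2$, and the Hessian has rank $r$. By maximality, $\partial_W\Phi$ has constant rank near $W^*$. If $r<dk$, the constant rank theorem gives a manifold of interpolants of dimension $dk-r$. ∎

## E Proof of Theorem 6.1

The law of $W^{*\top}x$ does not depend on $d$.

Suppose $\tau>\Gamma$. For each proper subspace $L$, the law of large numbers gives
$$\frac1d\,\#\{j:\phi'(W^{*\top}x_j)\notin L\}\longrightarrow\tau\Pr[\phi'(W^{*\top}x)\notin L]>\operatorname{codim}L$$
in probability. For $q=1$ there are only finitely many distinct events of this form, so (A1) holds with probability tending to one. For $q\ge2$, taking the coordinate subspaces gives (A2), because $k^2/d\to0$. The applicable condition (B1) or (B2) holds with probability tending to one by Lemma D.2, since $kN$ is fixed. Lemmas D.1 and D.3 prove part 1.

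Suppose $\tau<\Gamma$, and let $L$ attain the maximum. With probability tending to one, fewer than $d\operatorname{codim}L$ samples have $\phi'(W^{*\top}x_j)\notin L$. The derivative of label $j$ in a direction $\Delta\in\mathbb R^{d\times k}$ is
$$x_j^\top\Delta\operatorname{diag}(v^*)\,\phi'(W^{*\top}x_j).$$
The matrices $\Delta$ for which $\Delta\operatorname{diag}(v^*)$ vanishes on $L$ form a space of dimension $d\operatorname{codim}L$. On this space, only the samples just counted have a nonzero derivative. Some nonzero $\Delta$ therefore annihilates all the derivatives, and the Hessian is singular. Lemma D.3 completes the proof of part 2. ∎
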